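# A Short Proof of a Corrected Accuracy Theorem for Local Clustering over Attributed Graphs

Claude

*Autonomous unpublished manuscript*

**Technical Report**

**Abstract**—Given an attributed graph and a seed node, the LACA algorithm of Zheng, Yang, and Xu estimates the *bidirectional diffusion distribution* (BDD) in time independent of the graph size. Their main theorem bounds the error at every node by $(1+M)\epsilon$, where $M$ is a degree-weighted sum of maximum attribute similarities. However, the theorem is false for LACA as published, so it cannot be proved as stated. It fails on a single edge, and on paths the error need not tend to zero with $\epsilon$.

We prove the same inequality, under the same hypothesis and with the same asymptotic query time and output volume, after two changes to the algorithm. We halve $\epsilon$, and we add a precomputed set of volume $O(1/\epsilon)$ to the support of one vector. The accuracy proof consists of (i) the classical push invariant, derived in one line, and (ii) one estimate with two cases. For the unchanged algorithm, we identify the missing error term and bound the error from both sides.

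## I. Introduction

Local graph clustering looks for a cluster near a seed node while reading only a small part of the graph [2], [3]. To use node attributes as well as links, Zheng, Yang, and Xu [1] rank nodes by the BDD, the expected attribute similarity of the endpoints of two random walks, one from the seed and one from the target. Their algorithm LACA diffuses mass from the seed, multiplies the result by a low-rank similarity matrix, and diffuses again.

The main guarantee for LACA is Theorem V.4 of [1]. The argument given there unrolls the residuals of a greedy diffusion over all iterations, transfers the result to an adaptive diffusion, and then works through a chain of inequalities between double sums. Two steps of that chain are invalid, and each gap separately leads to a counterexample (Section VI). Thus either the algorithm or the bound has to change.

We treat both options. Theorem V.2 keeps the bound and proves it for a slightly modified algorithm, LACA⁺. The key observation is that the constant $M$ in the bound also controls, by Markov's inequality, the volume of the nodes that cannot safely be ignored. Once these nodes are retained, every node satisfies the same error estimate, and the theorem follows by averaging. Theorem V.3 keeps the algorithm and corrects the bound. We also reprove the diffusion results of [1] (Theorems IV.1 and IV.2 and Lemma IV.3), which hold as stated. No result of [1] or of any other paper is assumed.

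## II. Problem Formulation

### A. Notations and Terminology

The graph is connected, undirected, and unweighted, with nodes $v_1,\dots,v_n$, where $n\ge2$. We identify nodes with their indices. Vectors are columns, and inequalities between them are entrywise. Table I collects the notation.

**TABLE I: Notation.**

| Notation | Description |
|---|---|
| $A,\ D,\ d$ | Adjacency matrix, degree matrix, and degree vector |
| $e_s,\ \mathbf 1$ | Indicator vector of the seed $v_s$, and the all-ones vector |
| $\mathrm{vol}(U),\ \mathrm{vol}(x)$ | $\sum_{i\in U}d_i$, and $\mathrm{vol}(\mathrm{supp}(x))$ |
| $\alpha\in(0,1)$ | Probability that a walk continues |
| $S,\ Z$ | Similarity matrix, and its $n\times k$ factor with rows $z_i$ |
| $\mu_j,\ M$ | $\mu_j=\max_i S_{ij}$ and $M=\sum_j d_j\mu_j$ |

### B. Bidirectional Diffusion Distribution

Let $F_{ij}$ be the cosine or exponential cosine similarity of the attributes of $v_i$ and $v_j$. In [1], it is normalized to
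$$S_{ij}=s(v_i,v_j)=\frac{F_{ij}}{\sqrt{\sum_\ell F_{i\ell}}\sqrt{\sum_\ell F_{j\ell}}}.$$
Throughout, we assume only that $S$ is entrywise nonnegative, as in Section II-B of [1], and that $S=ZZ^\top$, which is the hypothesis of Theorem V.4 there.

The scores of the *random walk with restart* (RWR) form the row-stochastic matrix
$$\Pi=(1-\alpha)\sum_{\ell\ge0}\alpha^\ell(D^{-1}A)^\ell .$$
Let $\pi=\Pi^\top e_s$ be the RWR distribution of the seed. The BDD is $\rho=\Pi S\pi$, that is, $\rho_t=\sum_{i,j}\Pi_{si}S_{ij}\Pi_{tj}$.

### C. Problem Statement

Given $\epsilon>0$, we seek a vector $\rho'$ with
$$0\le\rho_t-\rho'_t\le(1+M)\,\epsilon\qquad\text{for every }t.\tag{1}$$
A query should take $O\big(\frac{k}{(1-\alpha)\epsilon}\big)$ time and return a vector of volume $O\big(\frac1{(1-\alpha)\epsilon}\big)$. These are the costs of LACA, and Eq. (1) is exactly what Theorem V.4 of [1] asserts of its output. As in [1], $k$ is regarded as a constant, although we display it.

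## III. Solution Overview

### A. Problem Transformation

The whole analysis uses one matrix,
$$K=\Pi D^{-1}=(1-\alpha)(D-\alpha A)^{-1}.\tag{2}$$
The first expression shows that $K$ is nonnegative and $Kd=\Pi\mathbf 1=\mathbf 1$. Hence
$$0\le x\le c\,d\quad\Longrightarrow\quad 0\le Kx\le c\,\mathbf 1 .\tag{3}$$
The second shows that $K$ is symmetric, so $\Pi^\top=DK$. The BDD is therefore obtained by three multiplications:
$$\pi=DKe_s,\qquad \phi=DS\pi,\qquad \rho=K\phi .\tag{4}$$

### B. A Three-Step Framework

Algorithm 1 approximates these multiplications in turn, using the routine Diffuse of Section IV. It is the scheme of [1] with the two thresholds $\theta,\theta'$ and the node set $U$ left open. Each may depend on what has been computed before its use.

> **Algorithm 1: Three-step scheme**
>
> 1. $\pi'\gets\mathrm{Diffuse}(e_s,\theta)$.
> 2. Set $\phi'_j\gets d_j\,z_j\cdot(Z^\top\pi')=d_j(S\pi')_j$ for $j\in U$. All other entries of $\phi'$ are zero.
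> 3. Return $\rho'\gets D^{-1}\,\mathrm{Diffuse}(\phi',\theta')$.

LACA (Algorithm 4 of [1]) is the choice
$$\theta=\epsilon,\qquad U=\mathrm{supp}(\pi'),\qquad \theta'=\theta\|\phi'\|_1 .\tag{5}$$

## IV. RWR-based Graph Diffusion

Algorithm 2 restates AdaptiveDiffuse from [1]. It takes $f\ge0$, a threshold $\theta>0$, and a parameter $\sigma\in[0,1]$. The case $\sigma=1$ is GreedyDiffuse. On input $f=0$ it returns $0$, and then we also allow $\theta=0$.

> **Algorithm 2: Diffuse$(f,\theta)$**
>
> Start with $r=f$, $q=0$, $C=0$, and $B=\frac{\|f\|_1}{(1-\alpha)\theta}$. Call node $i$ *active* if $r_i\ge\theta d_i$. While some node is active:
>
> 1. If more than a fraction $\sigma$ of $\mathrm{supp}(r)$ is active and $C+\mathrm{vol}(r)<B$, set $\gamma\gets r$ and $C\gets C+\mathrm{vol}(r)$ (a *non-greedy round*). Otherwise, let $\gamma$ be $r$ restricted to the active nodes (a *greedy round*).
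> 2. *Push* $\gamma$: set $q\gets q+(1-\alpha)\gamma$ and $r\gets r-\gamma+\alpha AD^{-1}\gamma$.
>
> Return $q$.

**Lemma IV.1.** *Algorithm 2 returns $q\ge0$ with*
$$0\le Kf-D^{-1}q\le\theta\,\mathbf 1\tag{6}$$
*in $O(|\mathrm{supp}(f)|+B)$ time. Moreover, $\mathrm{vol}(q)\le2B$, and $\mathrm{vol}(q)\le B$ if all rounds are greedy.*

The proofs of this and all later statements are in Appendix A.

Since $DK=\Pi^\top$, Eq. (6) says that $0\le\sum_i f_i\Pi_{it}-q_t\le\theta d_t$ for every $t$. The lemma thus contains Theorems IV.1 and IV.2 and Lemma IV.3 of [1]. Its proof is the invariant argument of Andersen, Chung, and Lang [3], written in terms of $K$.

## V. The LACA⁺ Approach

This section constructs the set $U$, states the corrected theorem, and then returns to the unchanged algorithm.

### A. Construction of the Heavy Set

**Basic Idea.** A node that the walk from the seed rarely visits may still be very similar to the seed. Lying outside $\mathrm{supp}(\pi')$ is therefore no reason for $(S\pi)_j$ to be small. However, $(S\pi)_j$ is an average of the entries in row $j$ of $S$, so it is at most $\mu_j$. To achieve error $\theta M$, it suffices to retain the *heavy set*
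$$H_\theta=\{\,j:\mu_j>\theta M\,\},$$
which does not depend on the seed.

**Details.** Computing $H_\theta$ from its definition takes $O(n^2k)$ time, once for all seeds. If preprocessing must be linear in $n$, a slightly larger set can be used.

**Lemma V.1.** *(a) $\mathrm{vol}(H_\theta)\le1/\theta$. (b) Given $Z$ and $d$, a set $\widehat H_\theta\supseteq H_\theta$ of volume at most $2k/\theta$ can be computed in $O(nk^3\log(2k))$ arithmetic operations.*

This lemma concerns cost only. The accuracy proof does not use it.

### B. Complete Algorithm and Analysis

LACA⁺ is Algorithm 1 with
$$\theta=\epsilon/2,\qquad U=\mathrm{supp}(\pi')\cup H_\theta,\qquad \theta'=\theta\|\phi'\|_1 .\tag{7}$$
Any superset of $H_\theta$ may be used in its place.

**Theorem V.2.** *If $U\supseteq H_\theta$, the output of Algorithm 1 satisfies*
$$0\le\rho_t-\rho'_t\le\theta M+\theta'\qquad\text{for every }t.$$
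*The right-hand side equals $(1+M)\epsilon$ when $\theta=\theta'=\epsilon$, and it is at most $M\epsilon$ for LACA⁺. In both cases Eq. (1) holds.*

**Volume and Complexity Analysis.** Under Eq. (7), each diffusion with nonzero input has $B=\frac2{(1-\alpha)\epsilon}$. By Lemma IV.1, both $\pi'$ and $\rho'$ have volume at most $\frac4{(1-\alpha)\epsilon}$. By Lemma V.1(a), $|U|\le 2B+2/\epsilon$. Step 2 costs $O(k|U|)$ and the two diffusions cost $O(|U|+B)$, so a query takes $O\big(\frac k{(1-\alpha)\epsilon}\big)$ time. This meets all the requirements of Section II-C. Using $\widehat H_\theta$ adds $O(k^2/\epsilon)$ to the query time and leaves the bounds on error and output volume unchanged.

### C. Connection to the Original LACA

For the unchanged algorithm, define the *truncation loss*
$$\Lambda_t=\sum_{j\notin\mathrm{supp}(\pi')}\Pi_{tj}\,(S\pi')_j\ \ge 0 .$$

**Theorem V.3.** *The output of LACA satisfies, for every $t$,*
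$$\Lambda_t\le\rho_t-\rho'_t\le\Lambda_t+(M+\|\phi'\|_1)\,\epsilon\le\Lambda_t+2M\epsilon .$$

In particular, the left inequality of Eq. (1) is true for LACA, and every valid upper bound on its error must be at least $\Lambda_t$.

## VI. Counterexamples

We now run LACA with its published parameters, Eq. (5). Each example works for every $\sigma$ and satisfies $S=ZZ^\top$ exactly, with $k\le2$. When all nodes have identical attributes, either similarity function gives $S_{ij}=1/n$, and hence $\rho_t=1/n$ for every $t$.

### A. The Truncation in Step 2

The proof in [1] notes that $\pi_i\le\epsilon d_i$ for $i\notin\mathrm{supp}(\pi')$. It then applies this inequality in the sum $\sum_{j\notin\mathrm{supp}(\pi')}\sum_i\pi_iS_{ij}\Pi_{tj}$, where the restriction is on $j$ and the index $i$ is free.

**A Two-Node Example.** Take one edge with identical attributes, seed $v_1$, $\alpha=0.1$, and $\epsilon=0.2$. Then $M=1$, so Eq. (1) allows an error of $0.4$.

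Step 1 pushes once and stops with $\pi'=(0.9,\,0)$ and residual $(0,\,0.1)$. Thus $\phi'=(0.45,\,0)$ and $\theta'=0.09$. Step 3 pushes once and stops with $\rho'=(0.405,\,0)$ and residual $(0,\,0.045)$. Hence
$$\rho_2-\rho'_2=0.5>0.4 .$$
No other choice of $\theta'$ helps, since even exact diffusion gives only $\rho'_2=0.45\,\Pi_{21}=0.45/11<0.05$. On the same input, LACA⁺ returns $(0.4455,\,0.4455)$.

The failure occurs for every $\alpha$, and no constant factor in Eq. (1) removes it.

**Theorem VI.1.** *For all $\alpha,\epsilon\in(0,1)$, there is an attributed path with $M=3$ on which LACA has error at least $(1-\alpha)^2/2$ at some node.*

### B. The Threshold in Step 3

The proof in [1] also analyzes Step 3 with threshold $\epsilon$, whereas the algorithm uses $\epsilon\|\phi'\|_1$. This breaks Eq. (1) even when nothing is truncated.

**A Five-Node Example.** Take the complete graph on five nodes with identical attributes, seed $v_1$, $\alpha=\frac12$, and $\epsilon=\frac1{60}$. Then $M=4$, so Eq. (1) allows an error of $\frac1{12}$. In Step 1, a node is active when its residual is at least $\frac1{15}$, and the residuals are
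$$(1,0,0,0,0)\ \to\ \big(0,\tfrac18,\tfrac18,\tfrac18,\tfrac18\big)\ \to\ \big(\tfrac1{16},\tfrac3{64},\tfrac3{64},\tfrac3{64},\tfrac3{64}\big).$$
So $\pi'$ has full support and total mass $\frac34$, which gives $\phi'=\frac35\mathbf 1$ and $\theta'=\frac1{20}$.

In Step 3, a node is active when its residual is at least $\frac15$, and all residuals follow $\frac35\to\frac3{10}\to\frac3{20}$. Thus $\rho'_t=\frac14\big(\frac35-\frac3{20}\big)=\frac9{80}$, and
$$\rho_t-\rho'_t=\tfrac7{80}>\tfrac1{12}.$$

Consequently, neither change in LACA⁺ suffices alone. Theorem VI.1 rules out only halving $\epsilon$, and this example rules out only enlarging $U$.

## VII. Related Work

### A. Local Graph Diffusion

Push methods go back to Jeh and Widom [7] and Berkhin [8]. The invariant and the charging argument behind Lemma IV.1 are those of [3], and we claim no novelty for them. The symmetric matrix $D-\alpha A$ appears, up to scaling and parametrization, in the work of Fountoulakis et al. [4]. Wei and Yang [5, Eq. (3)] state the push invariant in this form. Wu et al. [9] treat power iteration and forward push in a common framework, as we do for the two kinds of round. The symmetry of $K$ is the reversibility of RWR scores [10].

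### B. Local Clustering over Attributed Graphs

Other methods turn attributes or labels into edge weights [11], [12] or edge lengths [13], and do not estimate the BDD. The closest work is [1]. The BDD, Algorithm 2, the three-step scheme, and the idea of adding the errors of the two diffusions all come from there. We know of no other proof or earlier correction of its Theorem V.4. Our additions are the counterexamples, the heavy set, and the resulting two-case proof. Lemma V.1(b) uses the barycentric spanners of Awerbuch and Kleinberg [6] and their determinant-doubling argument.

## VIII. Conclusion

The published accuracy theorem for LACA is false because it overlooks a truncation loss and a rescaled threshold. After retaining the heavy set and halving $\epsilon$, its inequality holds at the same asymptotic query cost and follows from the push invariant in a few lines. These results concern worst-case approximation of the BDD and do not contradict the clustering experiments in [1]. Whether the heavy set improves clustering in practice remains to be tested.

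## Appendix

### A. Theoretical Proofs

#### 1) Proof of Lemma IV.1

The case $f=0$ is trivial, so let $f\ne0$. Since $0\le\gamma\le r$ in every round, $q$ and $r$ stay nonnegative.

*Accuracy.* A push subtracts $(D-\alpha A)D^{-1}\gamma$ from $r$. By Eq. (2), it subtracts $(1-\alpha)D^{-1}\gamma$ from $Kr$, which is exactly what it adds to $D^{-1}q$. Hence $Kf-D^{-1}q=Kr$ at all times. At termination $0\le r\le\theta d$, so Eq. (3) gives Eq. (6).

*Cost.* The columns of $AD^{-1}$ sum to one, so $\|q\|_1+\|r\|_1=\|f\|_1$ at all times. A greedy round raises $\|q\|_1$ by at least $(1-\alpha)\theta\,\mathrm{vol}(\gamma)$. The sum of $\mathrm{vol}(\gamma)$ over greedy rounds is therefore at most $B$. Over non-greedy rounds it equals $C<B$. This proves termination. It also proves both volume bounds, because $\mathrm{supp}(q)$ is the union of the sets $\mathrm{supp}(\gamma)$.

After an initial scan of $\mathrm{supp}(f)$, each round changes $O(\mathrm{vol}(\gamma))$ entries. The active list, $|\mathrm{supp}(r)|$, and $\mathrm{vol}(r)$ are updated along with these entries, which gives the time bound. ∎

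#### 2) Proof of Lemma V.1

If $S=0$, the empty set serves for both parts. Otherwise $M>0$.

(a) We have $\theta M\,\mathrm{vol}(H_\theta)\le\sum_{j\in H_\theta}d_j\mu_j\le M$.

(b) Let $\kappa=\mathrm{rank}(Z)\le k$. Following [6], we first find a set $R$ of $\kappa$ indices such that every row of $Z$ is a combination of the rows $z_b$, $b\in R$, with coefficients in $[-2,2]$.

Choose $\kappa$ rows one at a time, each farthest from the span of the earlier ones, and let $h_1,\dots,h_\kappa$ be these distances. In the associated Gram–Schmidt basis, the $\ell$-th coordinate of every row has absolute value at most $h_\ell$. So any $\kappa$ rows have absolute determinant at most $\kappa!\prod_\ell h_\ell$, while the chosen rows have absolute determinant $\prod_\ell h_\ell$.

As long as some row has a coefficient of absolute value greater than $2$ on a chosen row, exchange these two rows. Each exchange more than doubles the absolute determinant, so there are at most $\log_2(\kappa!)$ exchanges. The initial choice and each computation of all coefficients cost $O(nk^2)$.

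Now compute $\nu_j=\max_{b\in R}S_{bj}$ and $N=\sum_jd_j\nu_j$ in $O(nk^2)$ operations. Writing $z_i=\sum_{b\in R}c_bz_b$ and using the nonnegativity of $S$, we get $S_{ij}=\sum_bc_bS_{bj}\le2k\nu_j$. Thus $\nu_j\le\mu_j\le2k\nu_j$ and $0<N\le M$. Put
$$\widehat H_\theta=\{\,j:2k\nu_j>\theta N\,\}.$$
If $j\in H_\theta$, then $2k\nu_j\ge\mu_j>\theta M\ge\theta N$, so $j\in\widehat H_\theta$. Finally, $\theta N\,\mathrm{vol}(\widehat H_\theta)\le2k\sum_jd_j\nu_j=2kN$. ∎

#### 3) Proof of Theorem V.2

Eq. (6) for Step 1, multiplied by $D$, gives $0\le\pi-\pi'\le\theta d$. Since $0\le S_{ij}\le\min(\mu_i,\mu_j)$ and $\sum_i\pi_i=1$, every node $j$ satisfies
$$
0\le\frac{\phi_j-\phi'_j}{d_j}=
\begin{cases}
\sum_iS_{ij}(\pi_i-\pi'_i)\le\theta\sum_i\mu_id_i=\theta M, & j\in U,\\[4pt]
\sum_iS_{ij}\pi_i\le\mu_j\le\theta M, & j\notin U,
\end{cases}
$$
where the second case uses $U\supseteq H_\theta$. By Eq. (4),
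$$\rho-\rho'=K(\phi-\phi')+(K\phi'-\rho').$$
The entries of the first term lie in $[0,\theta M]$ by Eq. (3). Those of the second lie in $[0,\theta']$ by Eq. (6) for Step 3. This proves the bound.

For LACA⁺, note that $(S\pi')_j\le(S\pi)_j\le\mu_j$, so
$$\|\phi'\|_1\le\sum_jd_j\mu_j=M.\tag{8}$$
Hence $\theta M+\theta'\le2\theta M=M\epsilon$. ∎

#### 4) Proof of Theorem V.3

Write
$$\rho-\rho'=K(DS\pi'-\phi')+KDS(\pi-\pi')+(K\phi'-\rho').$$
Since $KD=\Pi$, the $t$-th entry of the first term is $\Lambda_t$. From $0\le\pi-\pi'\le\epsilon d$ we get $0\le DS(\pi-\pi')\le\epsilon Md$, so the entries of the second term lie in $[0,\epsilon M]$ by Eq. (3). Those of the third lie in $[0,\epsilon\|\phi'\|_1]$ by Eq. (6). The last inequality of the theorem is Eq. (8), which holds for every $U$. ∎

#### 5) Proof of Theorem VI.1

Take the path $v_1,\dots,v_n$ with $n>\frac4{(1-\alpha)\epsilon}$ and seed $v_1$. Give the two endpoints the attribute $(1,0)$ and all other nodes the attribute $(0,1)$, and use cosine similarity. Then $S_{ij}=\frac12$ when $i,j\in\{1,n\}$, $S_{ij}=\frac1{n-2}$ when both nodes are interior, and $S_{ij}=0$ otherwise. This matrix has an exact factorization with $k=2$, and
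$$M=2\cdot\tfrac12+(n-2)\cdot\tfrac2{n-2}=3,\qquad \rho_n\ge\Pi_{11}S_{1n}\Pi_{nn}\ge\tfrac12(1-\alpha)^2 .$$

Let $W=\mathrm{supp}(\pi')\cup\mathrm{supp}(\rho')$ be the set of nodes pushed in either diffusion. The seed belongs to $W$ because $\epsilon d_1<1$. The second diffusion starts inside $\mathrm{supp}(\pi')$, so every other node of $W$ is first pushed only after one of its neighbors has been pushed. Hence $W$ is an initial segment of the path.

Both diffusions have $B=\frac1{(1-\alpha)\epsilon}$, so Lemma IV.1 gives $|W|\le4B<n$. Therefore $v_n\notin W$, so $\rho'_n=0$ and $\rho_n-\rho'_n\ge(1-\alpha)^2/2$. ∎
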